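# How Many Replicates Does Median-of-Means GP-UCB Need? A Regret Bound for General Kernels and Nearly Matching Lower Bounds for the Linear Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MoM-GP-UCB, the Gaussian process (GP) bandit algorithm of Park and Lee for noise with a bounded $(1+\epsilon)$-th central moment. It plays each selected action $\ell$ times and takes the pointwise median of $\ell$ posterior means. We ask how far tuning can improve its regret when the regularization is fixed. Let $\Psi(\gamma,\ell)=\ell^{\epsilon/(1+\epsilon)}\sqrt{\gamma+\gamma^2/\ell}$. For every bounded continuous kernel and every $\ell\ge4\ln(2/\delta)$, a suitable constant confidence parameter gives regret $O(\Psi(\gamma_T,\ell)T^{1/(1+\epsilon)})$ with probability $1-\delta$. The proof uses a supermartingale built from a matrix permanent. For the linear kernel in dimension $d$, with $\ell\ge3$ and $T/\ell$ at least polynomial in $d$, we prove the lower bound $\Omega(\Psi(d,\ell)T^{1/(1+\epsilon)})$ for this algorithm. It holds for every constant confidence parameter on a fixed action set with martingale noise, and for every deterministic schedule if action sets may change between episodes. For $\epsilon<1$, the best number of replicates is therefore of order $d$, up to logarithms, and the usual logarithmic choice loses a power of $d$.

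## 1 Introduction

Gaussian process (GP) bandit optimization searches for the maximum of an unknown function by fitting a kernel surrogate to noisy evaluations and querying where an upper confidence bound is largest [17]. The standard analysis assumes sub-Gaussian noise. When the noise has only a $(1+\epsilon)$-th moment, with $\epsilon\in(0,1]$, the posterior mean is usually replaced by a robust estimate [3, 5].

Park and Lee [14] proposed a particularly simple replacement. Their algorithm MoM-GP-UCB repeats each action $\ell$ times, fits one posterior mean per replicate, and takes the median at every input. It needs no truncation or feature embedding, and its guarantee involves only the central moment of the noise. With $\ell$ of order $\ln(T/\delta)$, they state the regret bound $\tilde O(\gamma_TT^{1/(1+\epsilon)})$, where $\gamma_T$ is the maximum information gain.

Their argument bounds each replicate separately and uses the median only to raise the confidence. This leaves two questions. Is the median more accurate than a single replicate, although all replicates share the same adaptively chosen actions? And does the factor $\gamma_T$ belong to the algorithm or to its analysis?

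In this paper, we answer both questions in terms of
$$\Psi(\gamma,\ell)=\ell^{\frac{\epsilon}{1+\epsilon}}\sqrt{\gamma+\gamma^2/\ell}.\tag{1}$$
For $\epsilon<1$, its order decreases in $\ell$ until $\ell\approx\gamma$ and then increases. With few replicates, one action can be correlated with an outlier in a majority of them. With many replicates, each is too short to see the rare rewards that determine the mean. Our contributions, all for fixed regularization, are as follows.

- For $\ell\ge4\ln(2/\delta)$, we prove a confidence interval for the median that holds uniformly over inputs and episodes under adaptive sampling. It replaces the factor $\sqrt\gamma$ of [14] by $\sqrt{1+\gamma/\ell}$ and gives regret $O(\Psi(\gamma_T,\ell)T^{1/(1+\epsilon)})$.
- For the linear kernel, $\ell\ge3$ and at least polynomially many episodes, we show that this regret is tight for the algorithm up to one logarithm. The lower bound covers every constant confidence parameter on a fixed action set, and every deterministic schedule on changing action sets.
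- For the same kernel and horizons, with $\ell\le d$, we show that no other rule for combining the $\ell$ posteriors has a smaller uniform confidence width, up to a logarithm.

## 2 Related Work

Bubeck et al. [3] introduced truncation and median-of-means estimators to bandits. Medina and Yang [13] and Shao et al. [16] extended them to linear bandits, and Chowdhury and Gopalan [5] extended truncation to kernels. The MENU algorithm of [16] already fits logarithmically many ridge estimators to replicated actions. Its regret is $\tilde O(dT^{1/(1+\epsilon)})$, as is that of later optimistic algorithms based on Huber regression [9, 20].

Tajdini, Scarlett and Jamieson [19] reduced the factor $d$ to $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ by experimental design and elimination, for a fixed action set and independent noise. The minimum of (1) has this order, so the exponent is theirs. We show that MoM-GP-UCB reaches it when $\ell$ is chosen correctly, and we determine the loss for other choices of $\ell$.

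For independent data with finite variance, Lugosi and Mendelson [12] control block medians in all directions at once. Depersin [6] obtains uniformity by taking at least as many blocks as the VC dimension. Offline rates without a variance are studied in [4, 18]. Our confidence interval is a counterpart of [6, 12] for adaptive designs. Its proof modifies the method of mixtures [1] using classical properties of permanents [2, 15].

Lattimore [10] and Hu and Simchi-Levi [8] show that adaptive designs widen confidence intervals under Gaussian noise. Hamidi and Bayati [7] defeat linear Thompson sampling by biasing its estimate and then offering the zero action. Our construction for changing action sets follows their outline. Our construction for long episodes combines the two-point rewards of [3] with the $\sqrt d$ amplification of bias known from misspecified bandits [11].

## 3 Problem Formulation

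Let $k$ be a continuous kernel on a compact set $\mathcal X$, with RKHS $\mathcal H$ and feature map $\phi$. The horizon $T=N\ell$ consists of $N$ episodes. In episode $n$, the learner is shown a nonempty compact set $\mathcal X_n\subseteq\mathcal X$, chooses $x_n\in\mathcal X_n$, and observes
$$y_{n,j}=f(x_n)+\eta_{n,j},\qquad j=1,\dots,\ell .$$
The action set is *fixed* if it is the same in every episode, as in [14]. We write $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$, so that $1/p+1/q=1$.

**Assumption 1** (Boundedness). *$\|f\|_{\mathcal H}\le B$, and $k(x,x)\le1$ for all $x\in\mathcal X$.*

**Assumption 2** (Heavy-tailed noise). *Conditionally on the past, which includes $\mathcal X_n$, $x_n$ and all earlier noises, $\eta_{n,j}$ has mean zero and $p$-th absolute moment at most $\nu$.*

The cumulative regret is $\mathcal R_T=\ell\sum_{n=1}^N(\max_{\mathcal X_n}f-f(x_n))$.

Fix $\lambda>0$. Put $\phi_n=\phi(x_n)$, $K_n=[k(x_i,x_{i'})]_{i,i'\le n}$ and $W_n=\lambda I+\sum_{i\le n}\phi_i\phi_i^\top$. The posterior mean of replicate $j$ and the common posterior variance are
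$$\mu_{n,j}(x)=\phi(x)^\top W_n^{-1}\sum_{i\le n}y_{i,j}\phi_i,\qquad \sigma_n^2(x)=\lambda\|\phi(x)\|_{W_n^{-1}}^2 .$$
The maximum information gain $\gamma_N$ is the supremum of $\frac12\ln\det(I+\lambda^{-1}K_N)$ over sequences of $N$ inputs.

The median of $\ell$ numbers is their $m$-th largest value, where $m=\lfloor\ell/2\rfloor+1$. For even $\ell$, this is the lower median. It lies between the minimum and the maximum of any $m$ of the numbers.

## 4 Algorithm

**Median-of-means GP-UCB.** Algorithm 1 is the algorithm of [14] with its parameters left free. We call $\tilde\mu_{n-1}(x)+\alpha_n\sigma_{n-1}(x)$ the *index* of $x$. Ties are broken by any deterministic rule that uses only the indices and past actions.

> **Algorithm 1** MoM-GP-UCB [14]
>
> **Input:** $N$, $\ell$, $\lambda$, confidence parameters $\alpha_1,\dots,\alpha_N\ge0$. Set $\tilde\mu_0=0$.
>
> **For** $n=1,\dots,N$:
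> 1. Choose $x_n\in\mathcal X_n$ with the largest index, and play it $\ell$ times.
> 2. Set $\tilde\mu_n(x)=\operatorname{median}\{\mu_{n,1}(x),\dots,\mu_{n,\ell}(x)\}$ and update $\sigma_n$.

The replicates are dependent, because each action is chosen using all of them. We control them jointly through the permanent $\operatorname{per}A=\sum_\pi\prod_jA_{j,\pi(j)}$, where $\pi$ ranges over permutations.

**Lemma 3** (Permanent supermartingale). *Let $\xi_{n,j}$ be adapted variables that, given the past, have mean zero and variance at most $s^2>0$. Put $S_{n,j}=\sum_{i\le n}\xi_{i,j}\phi_i$ and $Q_n=[S_{n,j}^\top W_n^{-1}S_{n,j'}]_{j,j'\le\ell}$. For every $\rho\in(0,1]$,*
$$U_n=\operatorname{per}\Big(I_\ell+\frac{\rho}{\ell s^2}Q_n\Big)\det(I_n+\lambda^{-1}K_n)^{-\rho}$$
*is a nonnegative supermartingale with $U_0=1$.*

**Lemma 4** (Confidence interval of the median). *Suppose that Assumptions 1 and 2 hold, $\delta\in(0,1)$ and $\ell\ge4\ln(2/\delta)$. Let*
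$$\alpha_*=B+2\lambda^{-1/2}(30\nu)^{\frac1{1+\epsilon}}N^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{1+8\gamma_N/\ell}.\tag2$$
*Under any adaptive choice of actions, with probability at least $1-\delta$,*
$$|\tilde\mu_n(x)-f(x)|\le\alpha_*\sigma_n(x)\qquad\text{for all }x\in\mathcal X\text{ and }0\le n\le N .$$

Complete proofs are in Appendix A. For $\epsilon=1$ and $\ell=\lceil4\ln(2/\delta)\rceil$, the noise term in (2) has order $\sqrt{\nu(\gamma_N+\ln(2/\delta))/(\lambda\ell)}$. This is the order that [1] gives for averages of $\ell$ sub-Gaussian rewards, with no additional logarithm.

*Proof sketch of Lemmas 3 and 4.* The permanent is the average of $\prod_j(1+|v^\top S_{n,j}|^2)$ over a complex Gaussian vector $v$. Two noise moments suffice to control the growth of this product. The permanent is also monotone in the positive semidefinite order, so only the power $\rho$ of the determinant is needed for normalization. We take $\rho$ of order $\min\{1,\ell/\gamma_N\}$, which bounds the permanent by $e^{O(\ell)}$. If a quarter of the replicates erred strongly at one input, a rank-one minorant of $Q_n$ would violate this bound. Truncation enters only in the analysis. □

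**Theorem 5** (Cumulative regret bound of Algorithm 1). *Under the conditions of Lemma 4, Algorithm 1 with $\alpha_n\equiv\alpha_*$ satisfies, with probability at least $1-\delta$,*
$$\mathcal R_T\le C_\lambda\big(B+\nu^{\frac1{1+\epsilon}}\big)\,\Psi(\gamma_N,\ell)\,T^{\frac1{1+\epsilon}},$$
*where $C_\lambda$ depends only on $\lambda$.*

A logarithmic $\ell$ recovers the rate stated in [14]. Taking $\ell$ of order $\gamma_T+\ln(2/\delta)$ gives $\tilde O\big(\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$.

**Computational complexity.** On a finite domain, rank-one updates of the posterior covariance and the $\ell$ means cost $O((n+\ell)|\mathcal X|)$ in episode $n$. The total is $O((T^2/\ell^2+T)|\mathcal X|)$, so longer episodes also reduce the running time.

## 5 Lower Bounds

In this section, $k(x,x')=x^\top x'$ on the unit ball of $\mathbb R^d$, so $\gamma_N=O(d\ln N)$. We fix $\epsilon\in(0,1]$ and $B,\nu,\lambda>0$, and assume that
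$$N\ge C_0\,d^{\frac{3(1+\epsilon)}{2\epsilon}},\tag3$$
where $C_0$ depends only on these four parameters. Every instance below satisfies Assumptions 1 and 2. Complete proofs are in Appendix B.

**Fixed action sets.** The confidence parameter in the first result may be tuned to $T$, $d$ and $\ell$. It need not define a valid confidence interval.

**Theorem 6** (Every constant confidence parameter). *Assume (3) and $\ell\ge3$. For every $\alpha\ge0$, there is an instance with a fixed finite action set on which Algorithm 1 with $\alpha_n\equiv\alpha$ has*
$$\mathcal R_T\ge c\,\nu^{\frac1{1+\epsilon}}\,\Psi(d,\ell)\,T^{\frac1{1+\epsilon}}\tag4$$
*with probability at least $3/4$. Here $c>0$ depends only on $\epsilon$.*

*Proof sketch of Theorem 6.* For $\ell>d/8$, we make nonzero rewards so rare that most replicates never see one. For $\ell\le d/8$, a large $\alpha$ explores too much, and a very small $\alpha$ abandons the optimum after one episode.

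In the remaining case, the learner explores about $d$ orthogonal actions. A bare majority of the replicates each receive one outlier, all at different actions, so the median at those actions is unaffected. The action set also contains a decoy that is correlated with all these outliers and with the optimum. The learner plays the decoy and attributes its low rewards partly to the optimum, which it never plays again. The noise law in this case depends on the history, as Assumption 2 permits. □

**Changing action sets.** If action sets may change between episodes, independent noise defeats every deterministic schedule.

**Theorem 7** (Every schedule). *Assume (3) and $\ell\ge1$. For every deterministic sequence $\alpha_1,\dots,\alpha_N\ge0$, there is an instance on which (4) holds with probability at least $3/4$, with $c>0$ depending only on $\epsilon$ and $\lambda$. Its action sets are finite and specified in advance. Each reward is drawn independently from a law that depends only on the action played.*

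Table 1 collects the rates given by Theorems 5–7.

**Table 1:** Worst-case $(1-\delta)$-quantile of $\mathcal R_T/T^{1/(1+\epsilon)}$ for Algorithm 1 with the best constant confidence parameter, up to logarithms. The kernel is linear, (3) holds, $\delta\le1/2$ and $\ell\ge4\ln(2/\delta)$.

| Number of replicates | Order |
|---|---|
| $\ell\asymp\ln(T/\delta)$, as in [14] | $d$ |
| $\ell\le d$ | $d\,\ell^{-\frac{1-\epsilon}{2(1+\epsilon)}}$ |
| $\ell\asymp d$ | $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ |
| $\ell\ge d$ | $\sqrt d\,\ell^{\frac\epsilon{1+\epsilon}}$ |

**Other ways to combine the replicates.** An *aggregator* is a measurable rule that maps the functions $\mu_{N,1},\dots,\mu_{N,\ell},\sigma_N$ to a function $\hat f$. It does not see the individual actions or rewards. Examples are the pointwise median, the geometric median and the selection rule of MENU [16].

**Theorem 8** (Every aggregator). *Assume (3), let $\ell\le d$, and let $d$ divide $N$. For every aggregator, there is an instance with a nonadaptive design such that, with probability at least $3/4$, some unit vector $x$ satisfies*
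$$|\hat f(x)-f(x)|\ge c\,\lambda^{-1/2}\nu^{\frac1{1+\epsilon}}N^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{d/\ell}\;\sigma_N(x),$$
*where $c>0$ is an absolute constant.*

This matches the noise term of (2) up to a factor $\sqrt{\ln N}$. The loss from using few replicates thus occurs already when the data are reduced to $\ell$ posteriors.

## 6 Conclusion

For the linear kernel and sufficiently long horizons, we have determined the tuned regret of MoM-GP-UCB as a function of the number of replicates, up to a logarithm. When $\epsilon<1$, this number should be of the order of the information gain. The upper bound holds for all bounded continuous kernels.

Our regret lower bounds concern this algorithm and are not minimax bounds. They do not cover squared exponential or Matérn kernels in a fixed input dimension. We also leave open whether a time-varying schedule can improve on (4) for fixed action sets when $\ell\ll d$.

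## A Proofs of Lemmas and Theorem regarding the Upper Bound

### A.1 Proof of Lemma 3

Put $\beta=\rho/(\ell s^2)$ and $P_n=\operatorname{per}(I+\beta Q_n)$. Condition on everything up to the choice of $x_n$, and write $\mathbb E_n$ for this conditional expectation. We work in the span of $\phi_1,\dots,\phi_n$. This finite-dimensional space contains every $S_{n,j}$ and is invariant under $W_{n-1}$ and $W_n$.

Let $v$ be an independent circular complex Gaussian vector with covariance $\beta W_n^{-1}$. By Lemma 11(a),
$$P_n=\mathbb E_v\prod_{j=1}^\ell\big(1+|v^\top S_{n,j}|^2\big).$$
Fix $v$. Given the past before $\xi_{n,j}$, the $j$-th factor has expectation at most
$$1+|v^\top S_{n-1,j}|^2+s^2|v^\top\phi_n|^2\le\big(1+|v^\top S_{n-1,j}|^2\big)e^{s^2|v^\top\phi_n|^2}.$$
The right side involves no noise from episode $n$. Integrating out $\xi_{n,\ell},\dots,\xi_{n,1}$ in turn gives
$$\mathbb E_nP_n\le\mathbb E_v\Big[e^{\rho|v^\top\phi_n|^2/\beta}\prod_{j=1}^\ell\big(1+|v^\top S_{n-1,j}|^2\big)\Big].$$

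The density of $v$ is $\det(W_n/(\pi\beta))\exp(-v^*W_nv/\beta)$. The exponential factor replaces $W_n$ in the exponent by
$$W'=W_n-\rho\phi_n\phi_n^\top\succeq W_{n-1}.$$
Let $Q'=[S_{n-1,j}^\top W'^{-1}S_{n-1,j'}]_{j,j'}$, so that $Q'\preceq Q_{n-1}$. Put $w=\|\phi_n\|^2_{W_{n-1}^{-1}}$. By Lemma 11(a,b),
$$\mathbb E_nP_n\le\frac{\det W_n}{\det W'}\operatorname{per}(I+\beta Q')\le\frac{1+w}{1+(1-\rho)w}P_{n-1}\le(1+w)^\rho P_{n-1}.$$
The last step uses $(1+w)^{1-\rho}\le1+(1-\rho)w$. Since $\det(I+\lambda^{-1}K_n)=(1+w)\det(I+\lambda^{-1}K_{n-1})$, we obtain $\mathbb E_nU_n\le U_{n-1}$. □

### A.2 Proof of Lemma 4

Let $r=\lceil\ell/4\rceil$, so that $e^{-r}\le\delta/2$, and let $\tau=(30\nu N)^{1/p}$. Each event $|\eta_{n,j}|>\tau$ has conditional probability at most $1/(30N)$. The probability that $r$ or more of them occur is therefore at most
$$\binom{N\ell}{r}(30N)^{-r}\le(4e/30)^r\le e^{-r}.\tag5$$

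Let $b_{n,j}$ be the conditional mean of $\eta_{n,j}\mathbb 1_{\{|\eta_{n,j}|\le\tau\}}$, and put $\xi_{n,j}=\eta_{n,j}\mathbb 1_{\{|\eta_{n,j}|\le\tau\}}-b_{n,j}$. Assumption 2 gives $|b_{n,j}|\le\nu\tau^{1-p}=\tau/(30N)$. It also bounds the conditional variance of $\xi_{n,j}$ by $s^2=\nu\tau^{2-p}=\tau^2/(30N)$.

Apply Lemma 3 with $\rho=r/(r+2\gamma_N)$. By Ville's inequality, outside an event of probability at most $e^{-r}$,
$$\operatorname{per}(I+\beta Q_n)\le e^{r+2\rho\gamma_N}\le e^{2r}\qquad\text{for all }n\le N.\tag6$$
Assume that (6) holds and that fewer than $r$ noises exceed $\tau$ in absolute value. This has probability at least $1-\delta$.

Fix $n$ and $x$. The claim is trivial if $\phi(x)=0$. Otherwise put
$$z_j=\frac{\phi(x)^\top W_n^{-1}S_{n,j}}{\|\phi(x)\|_{W_n^{-1}}}.$$
The Cauchy–Schwarz inequality gives $zz^\top\preceq Q_n$. Let $\zeta$ be the $r$-th largest of the $|z_j|$. Lemma 11(b,c) and (6) yield
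$$(r\beta\zeta^2/e)^r\le r!\,(\beta\zeta^2)^r\le e^{2r}.$$
Since $\ell/r\le4$ and $4e^2\le30$, it follows that
$$\zeta^2\le\frac{e^3\ell s^2}{r\rho}\le\frac{e\tau^2}{N}\Big(1+\frac{8\gamma_N}{\ell}\Big).\tag7$$

Discard the replicates that contain a noise exceeding $\tau$ in absolute value or have $|z_j|>\zeta$. At most $2(r-1)<\ell/2$ are discarded. For each remaining $j$,
$$\mu_{n,j}(x)-f(x)=\phi(x)^\top W_n^{-1}\Big(S_{n,j}+\sum_{i\le n}b_{i,j}\phi_i-\lambda f\Big).$$
We have $\|\sum_ib_{i,j}\phi_i\|_{W_n^{-1}}\le(\sum_ib_{i,j}^2)^{1/2}$ and $\|\lambda f\|_{W_n^{-1}}\le\sqrt\lambda B$. Hence
$$|\mu_{n,j}(x)-f(x)|\le\frac{\sigma_n(x)}{\sqrt\lambda}\Big(\zeta+\frac{\tau}{30\sqrt N}+\sqrt\lambda B\Big)\le\alpha_*\sigma_n(x),$$
by (7) and $\sqrt e+1/30<2$. A strict majority of the replicates satisfy this bound, so the median does too. □

### A.3 Proof of Theorem 5

On the event of Lemma 4, the selection rule gives $\max_{\mathcal X_n}f-f(x_n)\le2\alpha_*\sigma_{n-1}(x_n)$. By Lemma 12(a) and Cauchy–Schwarz,
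$$\mathcal R_T\le2\ell\alpha_*\sqrt{2(1+\lambda)N\gamma_N}.$$
Substitute (2) and use $\ell\sqrt N\le\ell N^{1/p}=\ell^{1/q}T^{1/p}$. □

## B Proofs of Theorems regarding the Lower Bounds

Dividing the rewards, $f$, $B$ and the confidence parameters by $\nu^{1/p}$ leaves the actions unchanged. We therefore take $\nu=1$. Note that
$$\Psi(d,\ell)T^{1/p}=TN^{-1/q}\sqrt{d+d^2/\ell}.\tag8$$
Condition (3) reads $N\ge C_0d^{3q/2}$. By choosing $C_0$, we can make both $d^{3/2}N^{-1/q}$ and $d^3/N$ as small as needed. We also use the following bound: if $Z$ is Bernoulli with mean $\pi$, then
$$\mathbb E|Y(Z-\pi)|^p\le2|Y|^p\pi.\tag9$$

**Lemma 9** (Long episodes). *Assume (3). For every $\ell$ and every deterministic schedule, there is an instance with a fixed finite action set on which $\mathcal R_T\ge TN^{-1/q}\sqrt d/(6\sqrt q)$ with probability at least $3/4$. Its rewards are drawn independently from laws that depend only on the action.*

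*Proof.* Take the action set $\{\pm d^{-1/2}\}^d$. Let $x_1^0,\dots,x_N^0$ be the actions chosen when all medians are identically zero. Put $b=(8N)^{-1/q}/(2\sqrt q)$. For $s\in\{\pm1\}^d$, let
$$f(x)=b\,s^\top x,\qquad \pi(x)=|2f(x)|^q .$$
By (3), $\|f\|\le B$ and $\pi(x)\le1$.

For uniformly random $s$, Lemma 12(b) gives $\mathbb E\sum_n\pi(x_n^0)\le1/8$. Fix $s$ for which this sum is at most $1/8$. Replacing $s$ by $-s$ if necessary, we also have $\sum_nf(x_n^0)\le0$.

Let the reward at $x$ be $f(x)/\pi(x)$ with probability $\pi(x)$, and zero otherwise. By (9), its central $p$-th moment is at most $2^{1-p}\le1$. Generate the rewards from independent uniform variables $u_{n,j}$, with a nonzero reward exactly when $u_{n,j}<\pi(x_n)$.

Call replicate $j$ *silent* if $u_{n,j}\ge\pi(x_n^0)$ for all $n$. The expected number of other replicates is at most $\ell/8$. With probability at least $3/4$, a strict majority is therefore silent. By induction, all medians are then zero and $x_n=x_n^0$ for every $n$. The regret is at least $Tb\sqrt d$, and $8^{1/q}<3$. □

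**Lemma 10** (Excessive exploration). *Take the action set $\{0,e_1,\dots,e_d\}$, with $f(e_i)=-\Delta<0$ and no noise. Every episode with $\alpha_n\sqrt\lambda\ge\Delta\sqrt{N/d}$ has regret $\ell\Delta$.*

*Proof.* Some $e_i$ has been chosen in $t\le N/d$ earlier episodes. Its index is $(\alpha_n\sqrt\lambda\sqrt{t+\lambda}-\Delta t)/(t+\lambda)>0$. The optimal action $0$ has index zero, so it is not chosen. □

If $\ell>d/8$, then $\sqrt{d+d^2/\ell}\le3\sqrt d$, and Lemma 9 proves Theorems 6 and 7. In B.1 and B.2 we assume $\ell\le d/8$. By (8), it then suffices to prove regret of order $TN^{-1/q}d/\sqrt\ell$.

### B.1 Proof of Theorem 6

Here $3\le\ell\le d/8$. Put
$$g=10^{-6}N^{-1/q}d/\sqrt\ell,\qquad a=\alpha\sqrt\lambda,\qquad M=(a/g)^2 .$$
The exploration bonus of $z$ is $a\|z\|_{W^{-1}}$, where $W$ is the current design matrix. By (3), we may assume $g\sqrt d\le B$ and $g\le1/(136(1+\lambda))$. In each case below, we show that $\mathcal R_T\ge Tg/4$ with probability at least $3/4$.

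**Case 1: $M>N/(2d)$.** Lemma 10 with $\Delta=g/2$ gives regret $Tg/2$.

**Case 2: $M<256(1+\lambda)$.** Take the action set $\{0,e_1\}$ with $f(e_1)=g$. Let the noises be independent copies of $Z-1/8$, where $Z$ is Bernoulli with mean $1/8$.

If $e_1$ is ever chosen, then with probability at least $3/4$ a strict majority of its first $\ell$ rewards equal $g-1/8$. Its index is then less than $(g-1/8)/(1+\lambda)+16g\le0$. It is never chosen again, so the regret is at least $(N-1)\ell g$.

**Case 3: $256(1+\lambda)\le M\le N/(2d)$.**

*The actions.* Name the basis vectors $e_*,e_\circ,e_1,\dots,e_{d-2}$, and call $e_1,\dots,e_{d-2}$ the *probes*. Set
$$f(e_*)=g,\qquad f(e_\circ)=g/2,\qquad f(e_i)=0 .$$
The action set consists of the basis vectors and the *decoys*
$$x_u=\tfrac1{10}e_*+\tfrac1{40}u .$$
Here $u$ ranges over vectors supported on exactly $m$ probe coordinates, with entries $\pm m^{-1/2}$. Every action other than $e_*$ has gap at least $g/2$.

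For each basis vector, let $D_*$, $D_\circ$ or $D_i$ equal $\lambda$ plus the number of earlier episodes in which it was chosen. Let $D$ be the diagonal matrix with these entries.

*The noise.* Put $Y=(dM/256)^{1/p}\ge1$. Initially, all probes and replicates are unmarked. An episode is *live* if fewer than $m$ replicates are marked and the action is an unmarked probe with $M/8\le D_i\le M/4$.

In a live episode, go through the unmarked replicates in order. For each, toss an independent coin with success probability $Y^{-p}$, stopping at the first success. On a success, that replicate receives noise $\pm Y$ with a uniformly random sign, and both the replicate and the probe are marked. All other noises are zero. Assumption 2 holds with $\nu=1$.

The action $e_\circ$ is noiseless and orthogonal to all other actions. Since $a\ge g\sqrt\lambda$, its index always satisfies
$$\frac g2\Big(1-\frac\lambda{D_\circ}\Big)+\frac a{\sqrt{D_\circ}}\ge\frac g2.\tag{10}$$

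*Stage I.* This stage lasts while fewer than $m$ replicates are marked and some probe has $D_i\le M/4$.

Suppose that no decoy has been chosen so far, so that $W=D$. At each probe, at most one replicate has a nonzero estimate. As $\ell\ge3$, the index of $e_i$ is $a/\sqrt{D_i}$. The index of $e_*$ lies between $a/\sqrt{D_*}$ and $g+a/\sqrt{D_*}$.

Fewer than $m$ replicates contain noise, so the median at a decoy is at most its noiseless estimate. Its index is therefore at most $1/10$ of the index of $e_*$ plus $1/40$ of the largest probe index. Both of these are positive. By induction, no decoy is chosen in Stage I.

The largest probe index is at least $2g$ throughout this stage. Hence $e_*$ is chosen only when $D_*\le M$, and $e_\circ$ only when $D_\circ\le M$. A chosen probe always has the smallest $D_i$. The number of episodes in Stage I is thus at most
$$(d-2)(M/4+1)+2(M+1)\le dM\le N/2 .$$

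Suppose the stage ends with fewer than $m$ successes. Then at least $d-2-\ell\ge d/2$ probes are unmarked. Each had at least $M/16$ live episodes, with at least $\ell-m+1\ge\ell/2$ coins per episode. So at least $dM\ell/64$ coins were tossed. The expected number of coins needed for $m$ successes is $mY^p\le dM\ell/256$. By Markov's inequality, this outcome has probability at most $1/4$.

Assume from now on that Stage I ends with the $m$-th success. The last probe chosen had the largest index and satisfied $D_i\ge M/8$. Consequently,
$$M/8\le D_*\le2M,\qquad M/8\le D_i\le8M\quad\text{for every probe}.\tag{11}$$

*Stage II.* Relabel so that replicate $j$ received noise $s_jY$ at probe $e_j$, for $j\le m$. Let $x$ be the decoy with $u=m^{-1/2}\sum_{j\le m}s_je_j$. We prove by induction that (11) continues to hold and that only $x$, $e_\circ$ and probes are chosen.

Suppose this is true so far and that $x$ has been chosen $t$ times. Then $W=D+txx^\top$. Let $z$ be orthogonal to $e_\circ$. Its noiseless estimate is $f(z)-\lambda g\,z^\top W^{-1}e_*$. By (11) and $M\ge256\lambda$, this is within $g\|z\|/32$ of $f(z)$. Its bonus is at most $\sqrt8\,g\|z\|$.

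The unmarked replicates have the noiseless estimate. By the Sherman–Morrison formula, replicate $j\le m$ differs from it by
$$E_j(z)=Ys_j\,z^\top W^{-1}e_j=\frac{Ys_jz_j}{D_j}-\frac{t\,z^\top D^{-1}x}{1+t\varrho}A_j,\tag{12}$$
where $\varrho=x^\top D^{-1}x$ and $A_j=Y/(40\sqrt m\,D_j)$. Since $dM\le N$, we have $Y\ge(dM/256)N^{-1/q}$, and so
$$A_j\ge\frac{N^{-1/q}d}{81920\sqrt\ell}\ge10g .$$
Let $E(z)$ be the median of $E_1(z),\dots,E_m(z)$ and $\ell-m$ zeros. If any $E_j(z)\le0$, then $E(z)\le0$. The preceding bounds give
$$\operatorname{index}(z)\le f(z)+3g\|z\|+E(z).\tag{13}$$
We now check the three kinds of action that could break the induction.

1. *A decoy $z\ne x$.* By (11),
$$z^\top D^{-1}x\ge\frac1{100\cdot2M}-\frac8{1600M}=0 .$$
Some $j\le m$ has $s_jz_j\le0$, so (12) gives $E_j(z)\le0$. As $\|z\|<0.11$, (13) bounds the index by $0.43g$. By (10), $z$ is not chosen.

2. *A probe $e_i$.* If it is unmarked, all $E_j(e_i)$ vanish. If it is marked with $s_i=-1$, then $E_i(e_i)=-Y(W^{-1})_{ii}<0$. If $s_i=1$, then $E_j(e_i)\le0$ for $j\ne i$, and such a $j$ exists because $m\ge2$. In every case, the index is at most $g/32+a/\sqrt{D_i}$. This is below $g/2$ when $D_i>7M$, so (11) is preserved.

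3. *The optimum $e_*$.* By (11), $\varrho\le\frac1{100D_*}+\frac1{200M}\le\frac1{50D_*}$. Hence (12) gives
$$E_j(e_*)\le-\frac{5t\varrho}{1+t\varrho}A_j,\qquad E_j(x)=\frac{A_j}{1+t\varrho}.$$
If $t\varrho\le1$, the index of $x$ is at least $5g$, because its noiseless estimate is nonnegative. The index of $e_*$ is at most $4g$. If $t\varrho>1$, the index of $e_*$ is at most $4g-25g$, which is below (10). In both cases, $e_*$ is not chosen.

This completes the induction. Stage II contains at least $N/2$ episodes, each with gap at least $g/2$. □

### B.2 Proof of Theorem 7

Put
$$A=N^{\frac1p-\frac12}\sqrt{d/\ell}\ge1,\qquad\alpha_0=\frac A{400(1+\lambda)^2},\qquad b=\min\Big\{B,\frac1{280(1+\lambda)}\Big\},$$
and let $\Delta=\alpha_0\sqrt{\lambda d/N}$. It suffices to prove $\mathcal R_T\ge T\Delta/4$. By (3), we may assume $\Delta\sqrt d\le b$.

Let $h=\lfloor N/(4d)\rfloor$ and $H=h(d-1)$, so that $N/16\le H\le N/4$. If at least $N/4$ episodes have $\alpha_n\ge\alpha_0$, Lemma 10 gives the claim. Otherwise, at least $N/4$ episodes $n>H+1$ have $\alpha_n<\alpha_0$, and we use the following instance.

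Name the basis vectors $e_*,e_1,\dots,e_{d-1}$, and let $f(x)=b\,e_*^\top x$. Put $\pi=3/H$ and $Y=(2\pi)^{-1/p}$. The noises are independent copies of $Y(Z-\pi)$, where $Z$ is Bernoulli with mean $\pi$. They satisfy Assumption 2 by (9). Call $Z=1$ a *hit*. The action sets are as follows.

- The first $H$ episodes offer each singleton $\{h^{-1/2}e_i\}$ exactly $h$ times.
- Episode $H+1$ offers all $x_I=(e_*+m^{-1/2}\sum_{i\in I}e_i)/\sqrt2$ with $I\subseteq\{1,\dots,d-1\}$ and $|I|=m$.
- Each later episode offers $\{0,e_*\}$ if $\alpha_n<\alpha_0$, and $\{0\}$ otherwise.

A replicate has no hit in the first $H$ episodes with probability at most $e^{-3}<1/20$. So with probability at least $0.9$, at least $m$ replicates have a hit. With probability at least $1-\ell\pi\ge0.9$, episode $H+1$ has no hit. Assume both events.

Choose $I$ to contain a hit coordinate of each of $m$ replicates. Since $mh\pi=3m/(d-1)\le1/2$, each of these replicates satisfies
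$$\mu_{H,j}(x_I)\ge\frac{Y(1-mh\pi)}{(1+\lambda)\sqrt{2hm}}\ge\frac A{140(1+\lambda)}=:G.$$
Here we used $Y\ge N^{1/p}/96$ and $2hm\le N\ell/(2d)$.

All actions in episode $H+1$ have the same posterior variance. The chosen action $x$ therefore has median at least $G$, so $\mu_{H,j}(x)\ge G$ for at least $m$ replicates. Its rewards are at most $b\le G/2$. Since $\mu_{H,j}(e_*)=0$, the rank-one update gives
$$\mu_{H+1,j}(e_*)=\kappa\big(y_{H+1,j}-\mu_{H,j}(x)\big),\qquad \kappa=\frac{e_*^\top W_H^{-1}x}{1+x^\top W_H^{-1}x}\ge\frac1{\sqrt2(1+\lambda)}.$$
Thus $\tilde\mu_{H+1}(e_*)\le-\kappa G/2\le-\alpha_0$.

As $\sigma_{H+1}(e_*)\le1$, the index of $e_*$ is negative whenever it is offered. The learner chooses $0$, which changes no posterior. The regret is at least $Tb/4\ge T\Delta/4$. □

### B.3 Proof of Theorem 8

We draw the instance at random and fix it at the end. Put $h=N/d$ and $v=N^{2/p}/(360\ell h^2d)$. Let $f(x)=\theta^\top x$ with $\theta\sim\mathcal N(0,vI_d)$. The design consists of $h$ passes, each through an independent Haar-distributed orthonormal basis. Then $W_N=(h+\lambda)I$, so $\sigma_N$ is deterministic and at most $\sqrt{\lambda/h}$.

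*The noise.* Independently for each $j$, let $r_j$ be the maximum of a uniformly random three-element subset of $\{1,\dots,N\}$. Replicate $j$ has one nonzero noise, in episode $n_j=N+1-r_j$. It equals
$$\pm(r_j/3)^{1/p}\chi_j/\sqrt d,$$
where the sign is uniform and $\chi_j$ is the norm of an independent standard Gaussian vector in $\mathbb R^d$. Since $\mathbb P(r_j=r\mid r_j\le r)=3/r$ and $\mathbb E(\chi_j/\sqrt d)^p\le1$, Assumption 2 holds for every realization of the design and $\theta$.

*Reduction to Gaussian observations.* Knowing $\mu_{N,j}$ is equivalent to knowing $\theta+\eta_{n_j,j}x_{n_j}/h$. Each value of $r_j$ has probability at most $3/N$. Hence the episodes $n_j$ lie in distinct passes except with probability at most $3d\ell^2/N\le0.02$.

Condition on $(r_j)_j$ with this property. The vectors $x_{n_j}$ are independent and uniform on the sphere. Given $\theta$, the aggregator therefore sees independent observations with laws
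$$\mathcal N(\theta,v_jI_d),\qquad v_j=\frac{(r_j/3)^{2/p}}{h^2d}.$$
Moreover,
$$\mathbb E(N/r_j)^{2/p}\le\sum_{r=3}^N\frac{\binom{r-1}2}{\binom N3}\frac{N^2}{r^2}\le\frac{3N}{N-1}\le4 .$$
By Markov's inequality, $\sum_j1/v_j\le1/v$ except with probability at most $0.1$. When both properties of $(r_j)_j$ hold, the posterior of $\theta$ is an isotropic Gaussian with variance at least $v/2$ per coordinate. By Lemma 12(c), any estimate $\hat\theta$ then satisfies
$$\|\hat\theta-\theta\|>\tfrac1{20}\sqrt{dv/2}\tag{14}$$
except with conditional probability at most $(e/400)^{d/2}<0.09$.

*From vectors to functions.* Take a finite $1/2$-net of the unit sphere. Let $\hat\theta$ minimize the maximum of $|\hat\theta^\top x-\hat f(x)|$ over the net. Then $\|\hat\theta-\theta\|$ is at most four times the maximum of $|\hat f-f|$ over the net. Under (14), some point $x$ of the net has
$$\frac{|\hat f(x)-f(x)|}{\sigma_N(x)}\ge\frac1{80}\sqrt{\frac{dvh}{2\lambda}}=\frac{N^{\frac1p-\frac12}}{80}\sqrt{\frac d{720\lambda\ell}}.\tag{15}$$

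Finally, $\mathbb P(\|\theta\|>B)\le dv/B^2\le0.02$ by (3). Thus (15) and $\|\theta\|\le B$ hold together with probability greater than $3/4$. Averaging yields a deterministic design and a vector $\theta$ with $\|\theta\|\le B$ for which (15) has probability at least $3/4$. □

## C Technical Lemmas

**Lemma 11** (Permanents; see [2, 15]). *Let $A$ and $A'$ be positive semidefinite $\ell\times\ell$ matrices.*

*(a) If $\zeta$ is a centered circular complex Gaussian vector with $\mathbb E\zeta\zeta^*=A$, then $\mathbb E\prod_j(1+|\zeta_j|^2)=\operatorname{per}(I+A)$.*

*(b) If $A\preceq A'$, then $0\le\operatorname{per}A\le\operatorname{per}A'$.*

*(c) For $z\in\mathbb R^\ell$, $\operatorname{per}(I+zz^\top)=\sum_{J\subseteq\{1,\dots,\ell\}}|J|!\prod_{j\in J}z_j^2$.*

*Proof.* Expanding the definition gives $\operatorname{per}(I+A)=\sum_J\operatorname{per}A_J$, a sum over principal submatrices. This proves (c). It also proves (a), by the complex Gaussian moment formula $\mathbb E\prod_{j\in J}|\zeta_j|^2=\operatorname{per}A_J$ [15].

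For (b), write $\operatorname{per}A=\langle w,A^{\otimes\ell}w\rangle$ with $w=(\ell!)^{-1/2}\sum_\pi e_{\pi(1)}\otimes\dots\otimes e_{\pi(\ell)}$, and use $0\preceq A^{\otimes\ell}\preceq A'^{\otimes\ell}$. □

**Lemma 12** (Standard inequalities).

*(a) (See [5].) If $k(x,x)\le1$ for all $x$, then $\sum_{n\le N}\sigma_{n-1}^2(x_n)\le2(1+\lambda)\gamma_N$.*

*(b) (Khintchine's inequality.) If $s$ is uniform on $\{\pm1\}^d$ and $q\ge2$, then $\mathbb E|s^\top x|^q\le q^{q/2}\|x\|^q$.*

*(c) (Gaussian small balls.) If $Z\sim\mathcal N(0,I_d)$, then $\mathbb P(\|Z-z\|\le t\sqrt d)\le(et^2)^{d/2}$ for all $z\in\mathbb R^d$ and $t>0$.*
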